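# A short proof of the Lasso oracle inequality for discretely observed high-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amorino, Pina and Podolskij obtained an oracle inequality for the Lasso estimator of the drift of a discretely observed ergodic diffusion. Most of their work goes into bounding the probability of three sets. We give a short proof based on one event, on which the empirical Fisher information is entrywise close to its mean. This event yields the compatibility condition without a covering argument, and reduces each of the other two sets to a single application of Markov's inequality. For the general linear drift, the only concentration result we quote is the classical one for Lipschitz functions of a Gaussian vector, and we obtain the same conclusions under weaker conditions on the tuning parameter and the time horizon. The same lemmas cover the Ornstein–Uhlenbeck (OU) process. We also repair a factor of two in the deterministic step, at no cost to the final result.

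## 1 Introduction

Diffusions with many coordinates and many candidate interactions appear in biology, physics and finance, and they are almost always recorded at discrete times. When few interactions are active, the Lasso is the natural estimator, and one wants to know how much accuracy is lost through sampling. Consider the $d$-dimensional process

$$dX_t=-b_{\theta_0}(X_t)\,dt+dW_t,\qquad b_\theta=\phi_0+\sum_{j=1}^p\theta^j\phi_j,\tag{1}$$

where $W$ is a Brownian motion independent of $X_0$. It is observed at $t_i=i\Delta_n$, $0\le i\le n$, and $T=n\Delta_n$. The true parameter $\theta_0$ lies in a compact convex set $\Theta\subset\mathbb R^p$ and has $s\ge1$ non-zero coordinates.

With continuous observations, sparse drift estimation was studied for OU processes in [10, 5, 8] and for general drifts in [6]. Discrete observations of (1) were treated by Amorino, Pina and Podolskij [1]. Dexheimer and Jeszka [7] have since obtained sharper rates for a truncated estimator in the Lévy-driven OU model, using the explicit solution of that equation. For the general linear drift we know of no proof other than the one in [1].

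That proof treats a martingale set $\mathcal T$, an approximation set $\mathcal T'$ and a compatibility set $\mathcal T''$ separately. They require, respectively, a tail bound with two regimes, moment estimates of every order, and the sparse covering lemmas of Basu and Michailidis [2]. The underlying concentration inequalities come from a martingale decomposition adapted from [13] and, for the OU process, from Malliavin calculus. We replace these steps by three observations.

1. The time horizon in [1] is expressed through the matrix of Lipschitz constants of the functions $\langle\phi_i,\phi_j\rangle$. This matrix dominates the fluctuation of the empirical Fisher information entry by entry. A union bound over the entries therefore gives $\mathcal T''$.
2. The same event bounds the empirical norms of all the $\phi_j$. Then $\mathcal T$ follows from a Chernoff bound, and the Cauchy–Schwarz inequality reduces $\mathcal T'$ to one average of squared increments.
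3. An average of a Lipschitz function along the path is a Lipschitz function of the noise, so Gaussian concentration applies directly.

The individual tools are known, and our contribution is the reduction. Entrywise comparison of Gram matrices appears in [12, Section 10.1], and the cone argument in [3]. Restricting to a bounded quadratic variation is the device used for the OU case in [5, 1]. The third observation, and dimension-free concentration for dissipative diffusions, go back at least to Djellout, Guillin and Wu [9]. The treatment of Gaussian sample covariances as quadratic forms follows [2]. That $s\ge d$ allows control of the whole OU covariance matrix is noted in [11, Remark 3.8].

Two statements of [1] need an adjustment. Its deterministic Theorem 2.1 is false as printed, and becomes true when the noise thresholds are halved (Remark 2.4). Our probability bounds absorb this factor, so the high-probability oracle inequality holds exactly as claimed there (Corollary 2.3). Its OU theorem needs an upper bound on $\Delta_n$, which its proof uses but its statement omits (Remark 2.7).

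Section 2 states the results and Section 3 the two concentration inequalities. Section 4 concludes, and Section 5 contains the proofs.

### 1.1 Notation

We write $\|\cdot\|_q$ for the $l_q$-norm, taken entrywise for matrices, $\|\cdot\|_0$ for the number of non-zero entries, and $\|\cdot\|_{\rm op}$ for the operator norm. The vector $u|_S$ equals $u$ on $S$ and vanishes elsewhere. Put

$$\mathcal C(s,c)=\Big\{u\ne0:\ \|u\|_1\le(1+c)\max_{|S|=s}\|u|_S\|_1\Big\}.$$

This cone contains the basis vectors $e_j$. We abbreviate $b=b_{\theta_0}$ and $\Delta X_i=X_{t_i}-X_{t_{i-1}}$, and likewise for $W$. With $\Phi=(\phi_1,\dots,\phi_p)$, set

$$\|f\|_D^2=\frac1n\sum_{i=1}^n\|f(X_{t_{i-1}})\|_2^2,\qquad \widehat I=\frac1n\sum_{i=1}^n(\Phi^\top\Phi)(X_{t_{i-1}}),\qquad I=\mathbb E\big[(\Phi^\top\Phi)(X_0)\big].$$

A random variable $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\eta\xi}\le e^{\eta^2\sigma^2/2}$ for all $\eta\in\mathbb R$. In that case

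$$\mathbb P\big(|\xi|>\sigma\sqrt{2x}\big)\le2e^{-x},\qquad \mathbb Ee^{\xi^2/(4\sigma^2)}\le\sqrt2.\tag{2}$$

The first bound is Chernoff's. The second follows by averaging the definition over $\eta\sim\mathcal N(0,1/(2\sigma^2))$. By Jensen's inequality, the parameters $\sigma$ add under sums and time integrals, with no independence needed. By Fatou's lemma, the property passes to limits in law.

### 1.2 Assumptions

The assumptions are those of [1]. Throughout, $X$ is stationary with finite moments. Stationarity is used in [1] through the identity $\mathbb E\widehat I=I$, and is stated explicitly in [6].

#### 1.2.1 Assumptions for the general linear drift

**Assumption 1.** Each $\phi_j$, $0\le j\le p$, is $L_j$-Lipschitz. The Lipschitz constant $L$ of $b$ then satisfies $L/s\le L_0+\max_j|\theta_0^j|L_j$.

**Assumption 2.** For some $M>0$ and all $x,y$, we have $\langle b(x)-b(y),x-y\rangle\ge M\|x-y\|_2^2$.

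**Assumption 3.** Each $\langle\phi_i,\phi_j\rangle$, $1\le i,j\le p$, is $L_{ij}$-Lipschitz. We write $\mathcal M_{\rm Lip}=(L_{ij})$.

**Assumption 4.** For some $\gamma,l>0$, we have $u^\top Iu>l\|u\|_2^2$ on $\mathcal C(s,3+4/\gamma)$.

When we discuss rates, we follow [1] in regarding $s$, $M$, the Lipschitz and growth constants, $\|\theta_0\|_\infty$ and the coordinate moments as model constants.

#### 1.2.2 Assumptions for the OU case

Here $b(x)=A_0x$. This is (1) with $p=d^2$, $\phi_0=0$ and $\phi_{jm}(x)=x^me_j$, and we identify $\theta_0$ with $A_0$.

**Assumption 5.** $A_0=P_0\operatorname{diag}(\tau_1,\dots,\tau_d)P_0^{-1}$ with $\mathfrak m=\min_j\operatorname{Re}\tau_j>0$. We put $\mathfrak p_0=\|P_0\|_{\rm op}\|P_0^{-1}\|_{\rm op}$.

**Assumption 6.** The stationary covariance $C_\infty$ has extreme eigenvalues $0<\mathfrak l_{\min}\le\mathfrak l_{\max}$.

Let $\mathfrak a$ be the largest diagonal entry of $C_\infty$, and let $C_T=\frac1n\sum_iX_{t_{i-1}}X_{t_{i-1}}^\top$.

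## 2 Main results

### 2.1 Main results for the general linear case

The Lasso estimator is

$$\widehat\theta_L\in\arg\min_{\theta\in\Theta}\big\{R_T(\theta)+\lambda\|\theta\|_1\big\},\qquad R_T(\theta)=\frac1T\sum_{i=1}^n\|\Delta X_i+\Delta_nb_\theta(X_{t_{i-1}})\|_2^2.$$

With $\rho_i=\int_{t_{i-1}}^{t_i}(b(X_t)-b(X_{t_{i-1}}))\,dt$, the martingale error and the approximation error are

$$N=\sup_{\theta\in\Theta}\Big\|\frac1n\sum_i\dot b_\theta(X_{t_{i-1}})^\top\Delta W_i\Big\|_\infty,\qquad N'=\sup_{\theta\in\Theta}\Big\|\frac1n\sum_i\dot b_\theta(X_{t_{i-1}})^\top\rho_i\Big\|_\infty.$$

The dot denotes the derivative in $\theta$. In model (1), $\dot b_\theta=\Phi$ and the suprema disappear. For $k>0$, let

$$\mathcal T''_c=\big\{\|b_\theta-b_\upsilon\|_D\ge k\|\theta-\upsilon\|_2\ \text{ whenever }\|\theta\|_0=s,\ \theta-\upsilon\in\mathcal C(s,c)\big\}.$$

The three sets of [1] are $\mathcal T=\{N\le\lambda/4\}$, $\mathcal T'=\{N'\le\lambda/4\}$ and $\mathcal T''=\mathcal T''_{3+4/\gamma}$.

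**Theorem 2.1.** *Let $b_\theta$ be differentiable in $\theta$, not necessarily linear, and let $c>1$. On the event $\{2(N+N')\le\frac{c-1}{c+1}\lambda\}\cap\mathcal T''_c$, every $\theta\in\Theta$ with $\|\theta\|_0=s$ satisfies*

$$\|b_{\widehat\theta_L}-b_{\theta_0}\|_D\le\|b_\theta-b_{\theta_0}\|_D+\frac{2\lambda\sqrt s}{k\Delta_n}.\tag{3}$$

*On the same event,*

$$\|\widehat\theta_L-\theta_0\|_2\le\frac{2\lambda\sqrt s}{k^2\Delta_n},\qquad\|\widehat\theta_L-\theta_0\|_1\le\frac{2(1+c)\lambda s}{k^2\Delta_n}.\tag{4}$$

For every $\gamma>0$ we have $(y+z)^2\le(1+\gamma)y^2+(1+1/\gamma)z^2$ and $(1+\gamma)(2+\gamma)\ge2\gamma^{3/2}$. Hence, when $c\le7$, (3) and (4) imply the oracle inequality and the error bounds of [1]:

$$\|b_{\widehat\theta_L}-b_{\theta_0}\|_D^2\le(1+\gamma)\|b_\theta-b_{\theta_0}\|_D^2+\frac{4\lambda^2s(2+\gamma)^2}{k^2\gamma\Delta_n^2},\tag{5}$$

$$\|\widehat\theta_L-\theta_0\|_2^2\le\frac{4\lambda^2s(2+\gamma)^2}{k^4\gamma\Delta_n^2},\qquad\|\widehat\theta_L-\theta_0\|_1\le\frac{8\lambda s(1+\gamma)(2+\gamma)}{k^2\gamma^{3/2}\Delta_n}.\tag{6}$$

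For the probability bound, put $G=\max_jI_{jj}$ and

$$\kappa=1+\min\Big\{L\sqrt{\tfrac{\Delta_n}{2M}},\sqrt{\tfrac LM}\Big\},\qquad \Lambda=\sup_{u\in\mathcal C(s,3+4/\gamma)}\frac{\sum_{i,j}L_{ij}|u^i||u^j|}{\|u\|_2^2}\le\|\mathcal M_{\rm Lip}\|_{\rm op}.$$

Our thresholds are

$$\bar\lambda_1=16\sqrt{\frac{G\Delta_n}n\ln\frac{2p}\epsilon},\qquad\bar\lambda_2=16\kappa L\Delta_n^{3/2}\sqrt{2Gd\ln\frac2\epsilon},\qquad\bar T_1=\frac{2\Lambda^2\Delta_n\ln(2p^2/\epsilon)}{M(1-e^{-M\Delta_n})(l-k^2)^2}.$$

**Theorem 2.2.** *Let Assumptions 1–4 hold, $\epsilon\in(0,1/3)$ and $0<k<\sqrt l$. If $\lambda\ge\max\{\bar\lambda_1,\bar\lambda_2\}$ and $T\ge\bar T_1$, then*

$$\mathbb P\big(\{N\le\lambda/8\}\cap\{N'\le\lambda/8\}\cap\mathcal T''\big)\ge1-3\epsilon.$$

The thresholds in [1] are $\lambda_1=\max\{\lambda_{1,1},\lambda_{1,2}\}$, $\lambda_2$ and $T_1$. We shall not need $\lambda_{1,2}$. The others are

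$$\lambda_{1,1}=23\sqrt{\frac{dR\Delta_n}n\ln\frac{4p}\epsilon},\qquad\lambda_2=8eC_b^{1/2}sd\Delta_n^{3/2}\sqrt{\ln\frac p\epsilon},$$

$$T_1=\frac{324d^2K_{\Delta_n}(5+4/\gamma)^4}{(l-k^2)^2}\ln\Big(\frac2\epsilon\,21^{2s}\Big(p\wedge\frac{ep}{2s}\Big)^{2s}\Big),\qquad K_{\Delta_n}=\frac{16\Delta_n^2e^{4L\Delta_n}\|\mathcal M_{\rm Lip}\|_{\rm op}^2}{(1-e^{-M\Delta_n})^2}.$$

Here $R=2\max_{j,m}C_j^2(1+\mathbb E|X_0^m|^2)$, where $\|\phi_j(x)\|_2\le C_j(1+\|x\|_2)$. The model constant $C_b$ is left unspecified in [1]. We take

$$C_b=3R(L/s)^2\big(1+\sqrt{L/M}\big)^2.$$

When $L^2\Delta_n\le2M$, as in the regime $\Delta_n\to0$ used in [1], the last factor may be replaced by $4$.

**Corollary 2.3** (the main result of [1]). *Let Assumptions 1–4 hold, $\epsilon\in(0,1/3)$, $0<k<\sqrt l$, $\lambda>\max\{\lambda_1,\lambda_2\}$ and $T>T_1$. With probability at least $1-3\epsilon$, the event $\mathcal T\cap\mathcal T'\cap\mathcal T''$ occurs, (5) holds for all $\theta\in\Theta$ with $\|\theta\|_0=s$, and (6) holds.*

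*Proof.* Since $G\le dR$, we have $\bar\lambda_1\le\lambda_{1,1}$ and

$$\bar\lambda_2\le32\kappa L\sqrt R\,d\Delta_n^{3/2}\sqrt{\ln(1/\epsilon)}\le\lambda_2.$$

Next, $1/M\le\Delta_n/(1-e^{-M\Delta_n})$. Moreover $(21ep/(2s))^{2s}$ increases in $s\in[1,p]$, so it is at least $p^2$. Hence $\bar T_1\le T_1$. Now apply Theorem 2.2, and Theorem 2.1 with $c=3$. ∎

**Remark 2.4.** Theorem 2.1 of [1] asserts (5) on the whole of $\mathcal T\cap\mathcal T'\cap\mathcal T''$. On that event, however, $2(N+N')$ may reach $\lambda$, and the error can then leave the cone. Here is a counterexample, which is not used elsewhere.

Take $p=d=50$, $s=1$, $\gamma=4$, $k^2=1/2$, $\lambda=\Delta_n$, $\Theta=[0,200]^{50}$, $\theta_0=102e_1$ and $v=(-1,1,\dots,1)^\top$. Let $\phi_0(x)=x$, and let $\Phi$ be constant with $I^{-1}=\mathrm{Id}+100vv^\top$. Then $\widehat I=I=\mathrm{Id}-\frac{100}{5001}vv^\top$. Since $|\langle v,u\rangle|\le5\|u\|_2$ on $\mathcal C(1,4)$, Assumptions 1–4 hold and $\mathcal T''$ is certain.

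Let $Z,Z'$ be the vectors whose norms define $N,N'$. Suppose $Z'=-Z=\lambda v/4$, and write $u=\theta-\theta_0$. By (7) below, the Lasso criterion on $\Theta$ equals $\Delta_n(u^\top Iu+2u^1)$ up to a constant. Its minimiser is $u=-I^{-1}e_1$, that is, $\widehat\theta_L=(1,100,\dots,100)^\top$. With $\theta=\theta_0$, inequality (5) now reads $101\le72$.

By continuity, (5) also fails for nearby $(Z,Z')$. This pair has full support, because $Z=\Phi^\top W_T/n$, while $Z'$ is a non-zero multiple of $\Phi^\top X_0$ plus a function of $W$. Thus (5) fails on a subset of $\mathcal T\cap\mathcal T'\cap\mathcal T''$ of positive probability.

### 2.2 Main results for the OU case

Let $0<k<\sqrt{\mathfrak l_{\min}}$ and $g=\mathfrak l_{\min}-k^2$. Let $r$ be the largest $l_1$-norm of a row of $A_0$. Define

$$\lambda_1^{OU}=\sqrt{\frac{32(\mathfrak a+g)\Delta_n}n\ln\frac{2d^2}\epsilon},\qquad\bar\lambda_2^{OU}=16\big(1+\sqrt{2\mathfrak ar}\big)\|A_0\|_{\rm op}\Delta_n^{3/2}\sqrt{2\mathfrak ad\ln\frac2\epsilon},$$

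$$\bar T_1^{OU}=\frac{48(1+\mathfrak m\Delta_n)\mathfrak p_0\mathfrak l_{\max}^2}{\mathfrak mg^2}\ln\frac{2\cdot9^d}\epsilon.$$

**Theorem 2.5.** *Let Assumptions 5–6 hold, $\epsilon\in(0,1/3)$, $\lambda\ge\max\{\lambda_1^{OU},\bar\lambda_2^{OU}\}$ and $T\ge\bar T_1^{OU}$. With probability at least $1-3\epsilon$, we have $N\le\lambda/4$ and $N'\le\lambda/8$, and $\mathcal T''_c$ occurs for every $c$.*

In [1], $\lambda_1^{OU}$ is the same, while

$$\lambda_2^{OU}=8e(C_b^{OU})^{1/2}d^2\Delta_n^{3/2}\sqrt{\ln\frac{d^2}\epsilon},\qquad T_1^{OU}=\frac{8\mathfrak p_0\mathfrak l_{\max}\beta(g+\beta\mathfrak l_{\max})}{\mathfrak mg^2}\ln\frac{4\alpha}{3\epsilon}.$$

Here $\beta=9(5+4/\gamma)^2$, and $\alpha\ge2\cdot21^{2s}$ is a covering number. For the unspecified constant we take $C_b^{OU}=3\mathfrak a\|A_0\|_\infty^2(1+\sqrt{2\mathfrak a\|A_0\|_\infty})^2$.

**Corollary 2.6** (Theorem 2.7 and Corollary 2.8 of [1]). *Let Assumptions 5–6 hold, $\epsilon\in(0,1/3)$, $\lambda>\max\{\lambda_1^{OU},\lambda_2^{OU}\}$, $T>T_1^{OU}$ and $\mathfrak m\Delta_n\le8000$. Then the conclusions of Corollary 2.3 hold.*

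*Proof.* Both $r$ and $\|A_0\|_{\rm op}$ are at most $d\|A_0\|_\infty$, so $\bar\lambda_2^{OU}\le\lambda_2^{OU}$. As $A_0$ is invertible, $s\ge d$, and so $\alpha\ge2\cdot9^d$. Together with $8\beta^2\ge8\cdot225^2\ge48\cdot8001$, this gives $\bar T_1^{OU}\le T_1^{OU}$. Apply Theorem 2.5, and Theorem 2.1 with $c=7$. ∎

**Remark 2.7.** The proof in [1] assumes $\Delta_n\to0$ through its Proposition 3.3. Some restriction is necessary. If $n=1$ and $d\ge2$, a non-zero matrix with at most two non-zero entries annihilates $X_0$, so $\mathcal T''$ is empty however large $T$ is.

## 3 The concentration inequalities

Both inequalities are proved in Section 5.4.

### 3.1 Concentration inequality for the general linear drift model

**Proposition 3.1.** *Under Assumptions 1–2, for every $n\ge1$ and every $1$-Lipschitz $f:\mathbb R^d\to\mathbb R$, the variable $\frac1n\sum_{i=1}^nf(X_{t_{i-1}})-\mathbb Ef(X_0)$ is $\sigma_n$-sub-Gaussian, where*

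$$\sigma_n^2=\frac1{2Mn^2}\sum_{i,j=1}^ne^{-M|t_i-t_j|}\le\frac{\Delta_n}{TM(1-e^{-M\Delta_n})}.$$

*In particular, $f(X_0)-\mathbb Ef(X_0)$ is $(2M)^{-1/2}$-sub-Gaussian.*

### 3.2 Concentration inequality for the OU case

**Proposition 3.2.** *Under Assumptions 5–6, put $\mu=2\mathfrak p_0\mathfrak l_{\max}/(n(1-e^{-\mathfrak m\Delta_n}))$. For all $z>0$,*

$$\mathbb P\big(\|C_T-C_\infty\|_{\rm op}>2z\big)\le2\cdot9^d\exp\Big(-\frac{z^2}{4\mu(z+\mathfrak l_{\max})}\Big).$$

## 4 Conclusions and outlook

Treating the empirical Fisher information first shortens the proof and also weakens the hypotheses. For the general linear drift, the threshold $\lambda_{1,2}$, the factor $d^2e^{4L\Delta_n}$ in the horizon, and the $\ln p$ in the approximation term all disappear. Moreover $\Lambda\le(4+4/\gamma)^2s\max_{i,j}L_{ij}$, whereas $\|\mathcal M_{\rm Lip}\|_{\rm op}$ can grow linearly in $p$. For fixed $\epsilon$, $T\ge\bar T_1$ and $\lambda=\max\{\bar\lambda_1,\bar\lambda_2\}$, we obtain with probability at least $1-3\epsilon$

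$$\|\widehat\theta_L-\theta_0\|_2\lesssim\frac1{k^2}\Big(\sqrt{\frac{sd\ln(2p)}T}+d\sqrt{s^3\Delta_n}\Big).$$

We do not claim that the second term is optimal. The OU results of [7] suggest that separating the martingale part of $\rho_i$ should improve it for smooth drifts.

## 5 Proof of main results

### 5.1 Proof of the oracle inequality

*Proof of Theorem 2.1.* Since $\Delta X_i+\Delta_nb(X_{t_{i-1}})=\Delta W_i-\rho_i$,

$$R_T(\theta)-R_T(\theta_0)=\Delta_n\|b_\theta-b\|_D^2+\frac2n\sum_i(b_\theta-b)(X_{t_{i-1}})^\top(\Delta W_i-\rho_i).\tag{7}$$

Put $x=\|b_{\widehat\theta_L}-b\|_D$, $y=\|b_\theta-b\|_D$, $u=\widehat\theta_L-\theta$ and $S=\operatorname{supp}\theta$. The minimality of $\widehat\theta_L$ and the mean value theorem on the convex set $\Theta$ give

$$\begin{aligned}\Delta_n(x^2-y^2)&\le2(N+N')\|u\|_1+\lambda\big(\|u|_S\|_1-\|u|_{S^c}\|_1\big)\\&\le\frac{2\lambda}{c+1}\big(c\|u|_S\|_1-\|u|_{S^c}\|_1\big).\end{aligned}$$

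If $x<y$ or $u=0$, there is nothing to prove. Otherwise the right side is non-negative, so $u\in\mathcal C(s,c)$ and $0<k\|u\|_2\le x+y$. Therefore

$$\Delta_n(x^2-y^2)\le2\lambda\sqrt s\,\|u\|_2\le\frac{2\lambda\sqrt s}k(x+y).$$

Dividing by $x+y$ proves (3). For $\theta=\theta_0$ we have $y=0$, so $k\|u\|_2\le x$ and $\|u\|_1\le(1+c)\sqrt s\|u\|_2$. This proves (4). ∎

### 5.2 Controlling the three sets for the general linear drift

For $B>0$, let $\mathcal B=\{\max_{1\le j\le p}\|\phi_j\|_D^2\le B\}$. The next two lemmas do not use Assumptions 2–4, and they apply to the OU model as well.

#### 5.2.1 The martingale set

**Lemma 5.1.** $\ \mathbb P\big(\mathcal B\cap\{N>\sqrt{2B\Delta_n\ln(2p/\epsilon)/n}\}\big)\le\epsilon$.

*Proof.* Let $Y_j=\sum_i\phi_j(X_{t_{i-1}})^\top\Delta W_i$. Successive conditioning gives $\mathbb E\exp(\eta Y_j-\eta^2T\|\phi_j\|_D^2/2)=1$. Markov's inequality with $\eta=\pm z/(B\Delta_n)$ yields

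$$\mathbb P\big(\mathcal B\cap\{|Y_j|>nz\}\big)\le2e^{-nz^2/(2B\Delta_n)}.$$

Sum over $j$. ∎

#### 5.2.2 The approximation set

**Lemma 5.2.** *Let $b$ be $L$-Lipschitz. Suppose the coordinates of $X_0-\mathbb EX_0$ are $\nu$-sub-Gaussian and those of $b(X_0)-\mathbb Eb(X_0)$ are $\nu'$-sub-Gaussian. If $\kappa\ge1+\min\{\nu'\sqrt{\Delta_n},\sqrt{2\nu\nu'}\}$, then*

$$\mathbb P\Big(\mathcal B\cap\big\{N'>2\kappa L\Delta_n^{3/2}\sqrt{Bd\ln(2/\epsilon)}\big\}\Big)\le\epsilon.$$

*Proof.* On $\mathcal B$, two applications of the Cauchy–Schwarz inequality give

$$N'^2\le\frac Bn\sum_i\|\rho_i\|_2^2\le BL^2\Delta_n^2\,d\,V,\qquad V=\frac1{dT}\sum_{m=1}^d\sum_{i=1}^n\int_{t_{i-1}}^{t_i}(X_t^m-X_{t_{i-1}}^m)^2\,dt.$$

By stationarity, each increment in $V$ is $2\nu$-sub-Gaussian. Stationarity also forces $\mathbb Eb(X_0)=0$, so by (1) the increment is $(\sqrt{\Delta_n}+\Delta_n\nu')$-sub-Gaussian too. The smaller of these two parameters is at most

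$$\sqrt{\Delta_n}+\min\{\Delta_n\nu',2\nu\}\le\kappa\sqrt{\Delta_n}.$$

Since $V$ is an average of the squared increments, Jensen's inequality and (2) give $\mathbb Ee^{V/(4\kappa^2\Delta_n)}\le\sqrt2$. Hence $\mathbb P(V>4\kappa^2\Delta_n\ln(2/\epsilon))\le\epsilon$. ∎

#### 5.2.3 The compatibility set

*Proof of Theorem 2.2.* Let $\delta=\sigma_n\sqrt{2\ln(2p^2/\epsilon)}$ and

$$\mathcal E=\big\{|\widehat I_{ij}-I_{ij}|\le\delta L_{ij}\ \text{ for all }i,j\big\}.$$

By Proposition 3.1, (2) and a union bound, $\mathbb P(\mathcal E)\ge1-\epsilon$. The condition $T\ge\bar T_1$ ensures $\delta\Lambda\le l-k^2$. So on $\mathcal E$, every $u\in\mathcal C(s,3+4/\gamma)$ satisfies

$$|u^\top(\widehat I-I)u|\le\delta\sum_{i,j}L_{ij}|u^i||u^j|\le(l-k^2)\|u\|_2^2.$$

By Assumption 4, $\|\Phi u\|_D^2=u^\top\widehat Iu\ge k^2\|u\|_2^2$. Thus $\mathcal E\subset\mathcal T''$.

Taking $u=e_j$ gives $\|\phi_j\|_D^2\le I_{jj}+l\le2I_{jj}$. Thus also $\mathcal E\subset\mathcal B$ with $B=2G$.

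By Proposition 3.1 with $n=1$, Lemma 5.2 applies with $\nu=(2M)^{-1/2}$ and $\nu'=L\nu$. The two lemmas show that, on $\mathcal E$ and outside a set of probability at most $2\epsilon$, we have $N\le\bar\lambda_1/8$ and $N'\le\bar\lambda_2/8$. ∎

### 5.3 Controlling the three sets for the OU model

*Proof of Theorem 2.5.* Let $\mathcal E=\{\|C_T-C_\infty\|_{\rm op}\le g\}$. Apply Proposition 3.2 with $z=g/2\le\mathfrak l_{\max}/2$. Since $1-e^{-x}\ge x/(1+x)$, the condition $T\ge\bar T_1^{OU}$ gives $\mathbb P(\mathcal E)\ge1-\epsilon$.

On $\mathcal E$, every matrix $U$ satisfies $\operatorname{Tr}(UC_TU^\top)\ge k^2\|U\|_2^2$, so all the $\mathcal T''_c$ occur. Also $\|\phi_{jm}\|_D^2=(C_T)_{mm}$, so $\mathcal E\subset\mathcal B$ with $B=\mathfrak a+g\le2\mathfrak a$.

Use Lemmas 5.1 and 5.2 with $p=d^2$, $L=\|A_0\|_{\rm op}$, $\nu=\sqrt{\mathfrak a}$ and $\nu'=r\sqrt{\mathfrak a}$. On $\mathcal E$ and outside a set of probability at most $2\epsilon$, they give $N\le\lambda_1^{OU}/4$ and $N'\le\bar\lambda_2^{OU}/8$. ∎

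### 5.4 Proof of the concentration inequalities

#### 5.4.1 The general linear drift

We use the Gaussian concentration inequality [4, Theorem 5.5]: if $\xi$ is a finite-dimensional standard Gaussian vector and $F$ is $\sigma$-Lipschitz for the Euclidean norm, then $F(\xi)-\mathbb EF(\xi)$ is $\sigma$-sub-Gaussian.

*Proof of Proposition 3.1.* Consider two solutions of $x_t=x_0-\int_0^tb(x_u)\,du+w_t$ whose continuous driving paths differ by $\int_0^\cdot h$, with $h\in L^2$. Their difference $y$ is absolutely continuous, and Assumption 2 gives $\langle y,y'\rangle\le-M\|y\|_2^2+\|y\|_2\|h\|_2$ almost everywhere. Hence

$$\|y_t\|_2\le e^{-Mt}\|y_0\|_2+\int_0^te^{-M(t-u)}\|h_u\|_2\,du.\tag{8}$$

Fix $a>0$. Let $x^w$ be the solution started at $0$, and set

$$F_a(w)=\frac1n\sum_if(x^w_{a+t_{i-1}}),\qquad\psi(u)=\frac1n\sum_ie^{-M(a+t_{i-1}-u)}\mathbf 1_{\{u\le a+t_{i-1}\}}.$$

Expanding the square shows that $\int_{\mathbb R}\psi^2=\sigma_n^2$. By (8),

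$$\Big|F_a\Big(w+\int_0^\cdot h\Big)-F_a(w)\Big|\le\int_0^{a+T}\psi(u)\|h_u\|_2\,du\le\sigma_n\|h\|_{L^2}.$$

Let $W^{(m)}$ be the piecewise linear interpolation of $W$ on $m$ equal subintervals of $[0,a+T]$. The map from the standardised increments of $W$ to the derivative of $W^{(m)}$ is a linear isometry from $\mathbb R^{md}$ into $L^2$. So $F_a(W^{(m)})-\mathbb EF_a(W^{(m)})$ is $\sigma_n$-sub-Gaussian.

By Gronwall's lemma, $F_a$ is Lipschitz for the uniform norm. Thus $F_a(W^{(m)})\to F_a(W)$ in $L^1$, and $F_a(W)-\mathbb EF_a(W)$ is $\sigma_n$-sub-Gaussian too.

Finally, (8) with $h=0$ shows that $F_a(W)$ differs by at most $e^{-Ma}\|X_0\|_2$ from $\frac1n\sum_if(X_{a+t_{i-1}})$. The law of this average does not depend on $a$. Letting $a\to\infty$ completes the proof. ∎

#### 5.4.2 The OU case

*Proof of Proposition 3.2.* Fix a unit vector $v$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of the covariance matrix of the centred Gaussian vector $(v^\top X_{t_{i-1}}/\sqrt n)_{i\le n}$. Their sum is $v^\top C_\infty v\le\mathfrak l_{\max}$. Since

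$$\|\mathbb EX_tX_0^\top\|_{\rm op}=\|e^{-tA_0}C_\infty\|_{\rm op}\le\mathfrak p_0\mathfrak l_{\max}e^{-\mathfrak mt},$$

the absolute row sums of that matrix are at most $\mu$. Hence $0\le\mu_i\le\mu$.

The variable $Q=v^\top(C_T-C_\infty)v$ has the law of $\sum_i\mu_i(\xi_i^2-1)$, with independent standard normal $\xi_i$. For $|t|<1/2$,

$$\ln\mathbb Ee^{t(\xi_i^2-1)}=-t-\tfrac12\ln(1-2t)\le\frac{t^2}{1-2|t|}.$$

Therefore $\ln\mathbb Ee^{\pm\eta Q}\le\eta^2\mu\mathfrak l_{\max}/(1-2\eta\mu)$ for $0<\eta<1/(2\mu)$. The choice $\eta=z/(2\mu(z+\mathfrak l_{\max}))$ gives

$$\mathbb P(|Q|>z)\le2\exp\Big(-\frac{z^2}{4\mu(z+\mathfrak l_{\max})}\Big).$$

The unit sphere has a $1/4$-net of at most $9^d$ points, and every symmetric matrix $H$ satisfies $\|H\|_{\rm op}\le2\max_v|v^\top Hv|$ over this net [14, Lemmas 5.2 and 5.4]. A union bound finishes the proof. ∎
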